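# On a Short Proof That Temperature Scaling Fails for Distributions with Overlaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Temperature scaling calibrates a classifier by dividing its logits by a scalar. The main theorem of Chidambaram and Ge (2024) says that this fails for locally regular interpolating models when class supports overlap: with $k$ classes, the expected KL error stays of order $\log k$. We give a short proof. One use of the AM–GM inequality handles every temperature, and one union bound shows that it applies on a constant fraction of the overlap. The resulting bound has no $1/k$ loss, has dimension-free constants, and allows the temperature to depend on the input. The theorem needs a correction, because its printed regularity hypothesis controls one logit while its proof uses all of them. We show that the one-logit statement is false and prove the all-logit statement.

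## 1 Introduction

A classifier's probabilities are useful only if they reflect the uncertainty in the labels. A common way to adjust them after training is *temperature scaling* (Guo et al., 2017). Chidambaram and Ge (2024), henceforth CG, found an obstruction to this method. Near a training point, an interpolating model favors one class and treats the others almost alike. If two classes are in fact likely there, no temperature can promote the second without promoting all the rest.

Their proof of this (CG, Theorem 4.5) has several stages. It uses two rounds of Chernoff bounds to find training points that are isolated from other classes. It then estimates an entropy and a cross-entropy over each class support, treats low and high temperatures separately, and sums over the overlapping regions. This suggests the following question:

> *Can the obstruction be proved at a single input and then simply integrated?*

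### 1.1 Main Contributions and Outline

We show that it can. Sections 2 and 3 give the setting. Section 4.1 proves the single-input bound, with no cases and no optimization over the temperature. Section 4.2 states the theorem, and Appendix A proves it in full.

The lower bound treats all overlapping regions together. It uses no isolated points, Chernoff bounds or entropy integrals. Its only probabilistic step shows that the balls on which a model is regular have a large union. CG use this fact without proof, although the balls may intersect and the model may select them after seeing the data. If the fact is granted, the lower bound is just Proposition 4.2 integrated over the balls. To show that regular interpolators exist, we take one fixed classifier and overwrite it on the training set.

Three points in the original statement have to be made explicit, and the theorem is false if any of them is dropped.

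1. Regularity must control all logits (Remark 3.3 and Appendix B.1).
2. The standing assumption that the sample is sufficiently large must mean large for the given distribution (Appendix B.2). For CG's interval example, $k^3$ samples suffice.
3. The existence claim needs that no two classes share an atom. Otherwise a large sample has one input with two labels, and nothing interpolates it. CG's proof takes the inputs to be almost surely distinct.

We do not consider CG's separate positive result on Mixup.

### 1.2 Related Work

**Temperature scaling.** The theorem, its definitions, and the idea that rescaling cannot single out a second class are due to CG. We know of no other proof of it. Mattei and Loureiro (2026) study general properties of temperature scaling and survey its theory. Input-dependent temperatures, which our bound also covers, are used by Joy et al. (2023), among others.

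**Interpolation and label noise.** Sanyal et al. (2021) and Paleka and Sanyal (2023) bound adversarial risk from below through the mass of balls around mislabeled training points. The latter also select a subfamily of balls greedily. Our existence construction is an extreme form of the familiar idea of fitting noisy labels by narrow spikes (see Belkin et al., 2018).

**Sample compression.** Our union bound is the compression argument of Littlestone and Warmuth (1986; see also Floyd and Warmuth, 1995): a small set described by a few sample points is unlikely to contain many others. Kontorovich et al. (2017) apply compression to metric nets. We select points by added volume rather than by distance, which avoids a factor of $2^d$.

## 2 Theoretical Preliminaries

**Notation.** The dataset $\mathcal X=\{(x_i,y_i)\}_{i\le N}$ is drawn i.i.d. from a distribution $\pi$ on $\mathbb R^d\times[k]$ with marginals $\pi_X$ and $\pi_Y$. The law of $X$ given $Y=y$ is $\pi_y$, and its support is $A_y$. We write $\mu$ for Lebesgue measure, $B_\gamma(x)$ for the closed Euclidean ball, $e_t$ for a standard basis vector, and $\phi^s(z)=e^{z^s}/\sum_u e^{z^u}$ for the softmax. A model is a Borel map $g:\mathbb R^d\to\mathbb R^k$.

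Implicit constants depend only on the constants in Definitions 3.1, 3.2 and 4.3, and never on $k$, $N$, $d$ or the overlap parameter $\alpha$. As in CG, $k$ is sufficiently large.

**Calibration.** For a Borel function $T:\mathbb R^d\to(0,\infty)$, define

$$
\operatorname{Err}(g,T)=\mathbb E_{X\sim\pi_X}\Big[d_{\mathrm{KL}}\big(\pi(\cdot\mid X),\ \phi(g(X)/T(X))\big)\Big].
$$

CG's oracle temperature minimizes this quantity over constant $T$. Uniform guessing has error at most $\log k$.

## 3 Empirical Risk Minimization

Fix positive constants $C,L,K,c$. The models of interest satisfy two conditions.

**Definition 3.1 (ERM Interpolator).** A model $g$ is an *ERM interpolator* if, for all $i$ and all $s,u\ne y_i$,

$$
g^{y_i}(x_i)-g^s(x_i)>\log k\qquad\text{and}\qquad g^s(x_i)-g^u(x_i)<C .
$$

**Definition 3.2 ($\gamma$-Regular).** A training point $(x_i,y_i)$ is *stable* for $g$ at radius $\gamma$ if

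$$
\pi_{y_i}\big(\|g(X)-g(x_i)\|_\infty\le L\gamma\ \big|\ X\in B_\gamma(x_i)\big)\ge 1-K/k .
$$

The model is *$\gamma$-regular over a set $U$* if $U$ contains at least $cN\pi_X(U)$ stable points with a common label.

**Remark 3.3.** CG print $|g^{y_i}(X)-g^{y_i}(x_i)|$ in place of $\|g(X)-g(x_i)\|_\infty$. Their proof, however, transfers a bound involving every logit from $x_i$ to the surrounding ball, which is what Definition 3.2 permits. Under the printed condition the error can be as small as $1/(2k)$ (Appendix B.1).

## 4 Main Theoretical Results

### 4.1 Warm-Up: A Single Input

**Definition 4.1 (Peaked Logits).** A vector $z\in\mathbb R^k$ with sorted entries $z_{(1)}\ge\dots\ge z_{(k)}$ is *peaked* if $z_{(1)}-z_{(2)}\ge z_{(2)}-z_{(k)}$.

**Proposition 4.2.** *Let $z$ be peaked. Let $p$ be a probability vector with at most $m$ nonzero entries, two of which are at least $\eta$. Then for every $T>0$,*

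$$
d_{\mathrm{KL}}\big(p,\phi(z/T)\big)\ge\tfrac{\eta}{2}\log k-\log m .
$$

*Proof.* Let $t$ index a largest entry of $z$, and choose $s\ne t$ with $p^s\ge\eta$. With $w=e^{(z_{(1)}-z_{(2)})/T}$, peakedness and AM–GM give

$$
\frac1{\phi^s(z/T)}=\sum_u e^{(z^u-z^s)/T}\ \ge\ w+\frac{k-1}{w}\ \ge\ 2\sqrt{k-1}\ \ge\ \sqrt k .
$$

So class $s$ alone contributes at least $\frac\eta2\log k$ to the cross-entropy, while the entropy of $p$ is at most $\log m$. ∎

### 4.2 Generalizing to the Whole Distribution

We work with the distributions of CG's Definition 4.4. We omit $\alpha=1$, where the lower bound is vacuous.

**Definition 4.3 (General Data Distribution).** Let $\alpha\in[0,1)$ and let $M$ be a constant. We require the following.

1. Every class has $\pi_Y(y)=\Theta(1/k)$.
2. There are $\Theta(k)$ classes $y$ that each have between $1$ and $M$ *partners* $s\ne y$. Each partner satisfies $\pi_y(A_y\cap A_s)\ge1-\alpha$, and every other $s'\ne y$ satisfies $\pi_X(A_y\cap A_{s'})=0$. The sets $A_y\cap A_s$, indexed by these pairs $(y,s)$, are the *overlapping regions*.
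3. On each region $A_y\cap A_s$, both $\pi_y$ and $\pi_s$ have Lebesgue density $\Theta(1)$.

**Theorem 4.4.** *Let $\pi$ satisfy Definition 4.3 and let $N\ge N_0(\pi)$. Let $r$ be the radius of a ball of volume $v=k/(2MN)$. Let $\mathcal S$ be the set of ERM interpolators that are $r$-regular over every overlapping region.*

*(a) For any constant $c>0$ in Definition 3.2, with probability at least $1-\exp(-\Omega((1-\alpha)N))$, every $g\in\mathcal S$ and every temperature function $T$ satisfy*

$$
\operatorname{Err}(g,T)=\Omega\big((1-\alpha)\log k\big).
$$

*(b) If $c$ is a sufficiently small constant and no two classes share an atom, then $\mathcal S$ is uncountable with probability at least $1-k\exp(-\Omega((1-\alpha)N/k))$.*

**Proof Sketch.** An interpolator is peaked on most of the ball around each stable point. A compression argument shows that these balls fill a constant fraction of the overlap, whichever points are stable. Integrating Proposition 4.2 gives (a). For (b), we predict the first class whose support contains $x$ and correct this prediction at the training points.

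For fixed $\alpha$, the two parts give CG's conclusion: with probability $1-k\exp(-\Omega(N/k))$, the set $\mathcal S$ is uncountable and its members have oracle error $\Omega((1-\alpha-1/k)\log k)$. Up to a constant factor, this is no better than uniform guessing.

If $\alpha$ varies with $k$, part (a) still has that probability whenever CG's bound is positive. The factor $1-\alpha$ in the exponent of (b) also appears in CG's proof. It is necessary, since a region $U$ receives no training point with probability $(1-\pi_X(U))^N$.

## 5 Conclusion

Temperature scaling fails at any input where two classes are likely, few classes are possible, and the top logit gap is at least the spread of the other logits. Interpolation and regularity serve only to produce many such inputs. The same lower bound therefore holds for any training method that gives peaked logits on most of the ball around a constant fraction of the training points in the overlap.

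## A Full Proofs

Throughout, $B(x)=B_r(x)$, a ball of volume $v$.

### A.1 Covering Lemma

**Lemma A.1.** *For all $a,b>0$ there is $\delta=\delta(a,b)>0$ with the following property. Let $Z\subseteq R$ be fixed Borel sets such that $\pi_X$ has density at most $b/(Nv)$ on $R$ and $\pi_X(Z)\le\delta\pi_X(R)$. Put $n=N\pi_X(R)$. Then, with probability at least $1-e^{-n}$, every Borel set $E$ for which*

$$
I=\{i:\ x_i\in R,\ \text{and either } x_i\in Z\ \text{or}\ \mu(B(x_i)\setminus E)\le v/4\}
$$

*has at least $an$ elements satisfies $\mu(E)\ge\delta nv/4$.*

*Proof.* Take $\delta=\min\{a/2,\ e^{-6/a}/(1+2b)\}$. For $J\subseteq[N]$, let

$$
W_J=\bigcup_{j\in J}B(x_j),\qquad H_J=Z\cup\{x\in R:\ \mu(B(x)\cap W_J)\ge v/2\}.
$$

Given $E$, choose $J\subseteq\{i\in I:x_i\notin Z\}$ to maximize $\mu(W_J)-|J|v/2$. Adding an index cannot increase this quantity, so $x_i\in H_J$ for all $i\in I$. The maximum is nonnegative, so

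$$
\mu(E)\ge\mu(W_J)-|J|v/4\ge|J|v/4 .
$$

Let $I_0=\{i:x_i\in R\}$. It now suffices to exclude all pairs $J\subseteq I\subseteq I_0$ with $|J|\le\delta n$, $|I|\ge an$, and $x_i\in H_J$ for every $i\in I$.

By Fubini, $\int\mu(B(x)\cap W_J)\,dx=v\mu(W_J)\le|J|v^2$. Markov's inequality then gives $\mu(H_J\setminus Z)\le2|J|v$. For $|J|\le\delta n$ it follows that

$$
\pi_X(H_J\mid R)\le(1+2b)\delta\le e^{-6/a}.
$$

Condition on $I_0$, so that the points it indexes are i.i.d. from $\pi_X(\cdot\mid R)$, and fix a pair of the stated sizes. The set $H_J$ depends only on the points indexed by $J$, and $|I\setminus J|\ge an/2$. So the points indexed by $I\setminus J$ all land in $H_J$ with probability at most $e^{-3n}$. There are at most $3^{|I_0|}$ pairs, and hence the failure probability is at most

$$
e^{-3n}\,\mathbb E\,3^{|I_0|}=e^{-3n}\big(1+2\pi_X(R)\big)^N\le e^{-n}.\qquad∎
$$

### A.2 Proof of Theorem 4.4

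**Unpacking the definition.** Partition $\mathbb R^d$ into finitely many *cells* according to which supports contain a point. We discard the $\pi_X$-null cells. Almost surely they contain no training point, and $x_i\in A_{y_i}$ for all $i$. Let $R$ be the union of the remaining cells that lie in overlapping regions.

By parts 2 and 3 of Definition 4.3, each cell of $R$ lies in between $2$ and $M+1$ supports, and those classes have density $\Theta(1)$ on it. Together with part 1, this gives three facts.

- **(F1)** On $R$, the density of $\pi_X$ is $\Theta(1/k)=\Theta(1/(Nv))$.
- **(F2)** For almost every $x\in R$, the posterior $\pi(t\mid x)$ is $\Theta(1)$ for the $2$ to $M+1$ classes with $x\in A_t$, and is zero for the others.
- **(F3)** Each point of $R$ lies in at most $(M+1)^2$ regions. There are $\Theta(k)$ regions $U$, each of mass $\Omega((1-\alpha)/k)$, so $\pi_X(R)=\Theta(\sum_U\pi_X(U))=\Omega(1-\alpha)$.

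**Choosing $N_0$.** Call a point $x$ of a cell $V\subseteq R$ *interior* if $(\mu+\pi_X)(B(x)\setminus V)\le v/k^3$. In that case each class $t$ with $x\in A_t$ satisfies

$$
\pi_t(B(x)\setminus V)=O(v/k^2)\qquad\text{and}\qquad\pi_t(B(x))=\Theta(v), \tag{A.1}
$$

because $\pi_t\le O(k)\,\pi_X$ and $\pi_t$ has density $\Theta(1)$ on $V$. Let $Z$ be the set of non-interior points of $R$.

We use the Lebesgue differentiation theorem in the following form (Folland, 1999, Theorem 3.22). If $\rho$ is a locally finite Borel measure with $\rho(V)=0$, then $\rho(B_\gamma(x))/\mu(B_\gamma(x))\to0$ as $\gamma\to0$, for $\mu$-almost every $x\in V$. Taking $\rho$ to be $\mu+\pi_X$ restricted to the complement of $V$ shows that almost every point of $R$ is interior for all large $N$. By dominated convergence, there is $N_0(\pi)$ such that for $N\ge N_0(\pi)$,

$$
r\le1\qquad\text{and}\qquad\pi_X(Z\cap U)\le\pi_X(U)/k\ \text{ for every region }U. \tag{A.2}
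$$

This is all we need from $N$.

**Proof of (a).** For $g\in\mathcal S$, let $E=\{x\in R: g(x)\text{ is peaked}\}$.

If $\|g(x)-g(x_i)\|_\infty\le Lr\le L$, then the top gap of $g(x)$ exceeds $\log k-2L$, and its other logits lie within $C+2L$ of one another. So $g(x)$ is peaked once $\log k\ge C+4L$.

Now let $x_i$ be a stable interior point with cell $V$. Stability and (A.1) give $\pi_{y_i}((B(x_i)\cap V)\setminus E)=O(v/k)$. Since $\pi_{y_i}$ has density $\Theta(1)$ on $V$,

$$
\mu(B(x_i)\setminus E)\le v/k^3+O(v/k)\le v/4 .
$$

Put $n=N\pi_X(R)$. By regularity and (F3), $R$ contains at least $cn/(M+1)^2$ stable points. By (A.2) and (F3), $\pi_X(Z)=O(1/k)\,\pi_X(R)$. So Lemma A.1 applies with $a=c/(M+1)^2$ and the constant $b$ from (F1). On its event, which does not depend on $g$, (F1) and (F3) give

$$
\pi_X(E)=\Theta\Big(\frac{\mu(E)}{Nv}\Big)=\Omega(\pi_X(R))=\Omega(1-\alpha).
$$

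By (F2) and Proposition 4.2, the KL divergence is $\Omega(\log k)$ at almost every point of $E$, at every temperature. It is nonnegative elsewhere, so integrating gives the bound. The failure probability is at most $e^{-n}=\exp(-\Omega((1-\alpha)N))$. ∎

**Proof of (b).** Let $h(x)$ be the least $t$ with $x\in A_t$, or $1$ if there is none. For $\lambda>\log k$, set

$$
g_\lambda(x_i)=\lambda e_{y_i},\qquad g_\lambda(x)=\lambda e_{h(x)}\ \text{ for all other }x .
$$

Since no two classes share an atom, this is almost surely well defined. It gives uncountably many ERM interpolators.

Call a training point *good* if $x_i$ is interior and $y_i=h(x_i)$. The function $h$ is constant on cells, so $g_\lambda=g_\lambda(x_i)$ on the cell of a good point, apart from finitely many inputs. By (A.1), good points are stable for every $g_\lambda$.

By (F2) and (A.2), one draw is a good point of a region $U$ with probability $\Omega(\pi_X(U))$. The Chernoff bound says that a binomial variable with mean $m$ falls below $m/2$ with probability at most $e^{-m/8}$. So $U$ contains $\Omega(N\pi_X(U))$ good points, except with probability $\exp(-\Omega((1-\alpha)N/k))$. These points carry at most $M+1$ labels, so at least $cN\pi_X(U)$ of them share a label if $c$ is small enough.

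A union bound over the at most $Mk$ regions finishes the proof. The factor $M$ is absorbed because $\min\{1,Mke^{-x}\}\le ke^{-x/2}$ for $k\ge M$. ∎

**Remark A.2 (Overlapping intervals).** In CG's one-dimensional example, $M=1$ and $r=k/(4N)$. Each region is a single cell, namely an interval of length $1-\alpha$ on which $\pi_X$ is uniform. Only points within $r$ of its ends can fail to be interior, so (A.2) holds once $N\ge k^2/(2(1-\alpha))$. Thus $N\ge k^3$ suffices whenever CG's bound is positive. This recovers their Proposition 4.2, under Definition 3.2, with a polynomial sample size.

## B Necessity of the Clarifications

In both examples $d=M=1$, $\alpha=0$, $c\le1/4$ and $k$ is even. The classes are equally likely and come in pairs. The two classes of a pair are uniform on the same set of length one, and different pairs use disjoint sets. Definition 4.3 then holds with absolute constants.

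With probability at least $1-ke^{-N/(8k)}$, every class has at least $N/(2k)=N\pi_X(U)/4$ training points. We work on this event, on which a model is regular as soon as all training points are stable.

### B.1 One Logit Is Not Enough

Let each pair be supported on a unit interval, and put $\lambda=2\log k$. Set $g(x_i)=\lambda e_{y_i}$, and set $g^t(x)=\lambda\mathbf 1[x\in A_t]$ at all other inputs. This is an ERM interpolator. Moreover, $g^{y_i}(X)=g^{y_i}(x_i)$ holds $\pi_{y_i}$-almost surely, so the printed one-logit condition holds at every training point and every radius. Yet

$$
\operatorname{Err}(g,1)=\log\Big(1+\frac{k-2}{2k^2}\Big)\le\frac1{2k}.
$$

### B.2 The Sample Size Must Depend on the Distribution

Fix $k$ and any $N$, however large. Support each pair on $Q$ intervals of length $1/Q$, with all intervals more than $r$ apart. Except with probability at most $N^2/Q$, no interval contains two training points.

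Modify the model of B.1 so that it equals $g(x_i)$ on the whole interval containing $x_i$. Every training point is now stable in the sense of Definition 3.2. The modified intervals have total mass $2N/(kQ)$, and the KL divergence on them is at most $3\log k$. Hence

$$
\operatorname{Err}(g,1)\le\frac1{2k}+\frac{6N\log k}{kQ}\le\frac1k
$$

for large $Q$. So no threshold depending only on $k$, $d$ and the constants of Definition 4.3 can replace $N_0(\pi)$.
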